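# THE NUMBER OF TEST POINTS IN A COERCIVITY CONDITION: EXPONENTIAL LOWER BOUNDS IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranjbar's coercivity condition R2 characterizes the monotone operators with the range condition on a Hadamard space whose set of zeros is nonempty and bounded. It tests every distant point against a second point, which may vary with the first. We show that finitely many fixed test points suffice in a proper space, and we study the number $\tau_R$ needed in the worst case when the zeros lie in a ball of radius $R$. If the space is proper, geodesically complete and cocompact, then either it is $\mathbb R^n$ and $\tau_R=n+1$, or $\tau_R$ grows exponentially. We determine $\tau_R$ up to a constant factor for products of real hyperbolic spaces. For positive definite $n\times n$ matrices, its exponential rate has order $n$, whereas the volume entropy has order $n^{3/2}$. The bounds carry over to nonexpansive mappings and, on Hadamard manifolds, to Riemannian gradients of convex functions.

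**Key Words and Phrases:** Monotone operators, coercivity conditions, test points, lower bounds, fixed point, Tits boundary, Hadamard spaces.

**2020 Mathematics Subject Classification:** 47H05, 47H10, 53C23, 90C25.

## 1. Problem description

Let $A$ be a monotone operator on a Hadamard space $X$, and consider the problem

$$\text{find } x\in\mathbb D(A)\ \text{ with }\ \mathbf 0\in Ax. \tag{1.1}$$

Coercivity conditions describe the solution set of (1.1) through sign conditions far from a base point. Zhang, He and Jiang [20] obtained necessary and sufficient conditions of this kind in Hilbert spaces, building on work such as [10]. Ansari and Babu [4] treated Hadamard manifolds. For monotone operators with the range condition on any Hadamard space, Ranjbar [17] proved that the solution set is nonempty and bounded exactly when the following holds.

- **R2**: there are $\delta>0$ and $z\in X$ such that each $x\in\mathbb D(A)$ with $d(x,z)>\delta$ admits $y\in\mathbb D(A)$ with $d(y,z)<d(x,z)$ and $\sup_{y^*\in Ay}\langle y^*,\overrightarrow{yx}\rangle>0$.

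Here the test point $y$ varies with $x$, so **R2** involves the values of $A$ at infinitely many points. In the companion condition **R1** of [17], which characterizes existence alone, one fixed point $y$ always suffices; see the proof of [17, Theorem 4.1]. This suggests two questions.

- Can the test points in **R2** be taken from a fixed finite set?
- If the solutions lie in a ball of radius $R$, how many test points are needed?

The first answer is yes in proper spaces, and no in every geodesically complete space that is not proper (Theorem 4.2). Let $\tau_R(X)$ be the worst-case number in the second question. Our main result, Theorem 5.1, is a dichotomy for proper, geodesically complete, cocompact spaces: either $X=\mathbb R^n$ and $\tau_R(X)=n+1$, or $e^{aR}\le\tau_R(X)\le e^{bR}$ for large $R$, with $a,b>0$. No negative curvature or rank assumption is made. The exponential rate can be much smaller than the volume entropy, as Theorems 5.2 and 5.3 show for products of CAT($-1$) spaces and for positive definite matrices. For proper unbounded spaces, Theorem 6.1 places $\sup_R\tau_R(X)$ between two covering numbers of the Tits boundary, and both bounds are attained.

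Fixed compact sets of test points go back to Karamardian [14]. The bound $n+1$ in $\mathbb R^n$ is essentially classical, since there a maximal monotone operator with a nonempty bounded zero set has $0$ in the interior of its range (cf. [18]). Boundedness in convex minimization on Hadamard spaces was studied through slopes at infinity in [12, 13]. Lower bounds caused by negative curvature are known for a different quantity, the number of oracle queries needed to approximate a minimizer [9, 11]. The proof of Theorem 5.1 borrows the averaging of Busemann functions from Adams and Ballmann [1], and the exponential potential from the multiplicative weights method [5].

## 2. Basic definitions and preliminaries

Throughout, $(X,d)$ is a Hadamard space with a base point $o$; see [6, 8] for the basic theory. We write $B_r[z]$ for a closed ball, $S_r(z)$ for a sphere, and $P_C$ for the nonexpansive nearest point projection onto a nonempty closed convex set $C$. The space is *proper* if its closed balls are compact. It is *geodesically complete* if it has more than one point and every geodesic segment extends to a line. It is *cocompact* if the images of some compact set under the isometries of $X$ cover $X$.

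The quasilinearization of Berg and Nikolaev [7] is

$$\langle\overrightarrow{ab},\overrightarrow{ce}\rangle=\tfrac12\big(d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\big).$$

It satisfies $\langle\overrightarrow{ab},\overrightarrow{ce}\rangle\le d(a,b)d(c,e)$. The definition shows that

$$d(x,u)<d(x,y)\quad\Longrightarrow\quad\langle\overrightarrow{yu},\overrightarrow{yx}\rangle>0. \tag{2.1}$$

The dual space $X^*$ of [3] consists of the classes $[t\overrightarrow{ab}]$, $t\in\mathbb R$, which act by $\langle[t\overrightarrow{ab}],\overrightarrow{yx}\rangle=t\langle\overrightarrow{ab},\overrightarrow{yx}\rangle$. Two classes are equal when they act in the same way.

**Definition 2.1.** An operator $A:X\to2^{X^*}$ with domain $\mathbb D(A)$ is *monotone* if $\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0$ whenever $x^*\in Ax$ and $y^*\in Ay$. It satisfies the *range condition* if for all $u\in X$ and $\lambda>0$ there is $y$ with $[\frac1\lambda\overrightarrow{yu}]\in Ay$. We denote by $\mathcal M(X)$ the class of monotone operators with the range condition.

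For $A\in\mathcal M(X)$ and $\lambda=1$, the point $y=Ju$ is unique. The resolvent $J$ is nonexpansive, and its fixed point set $F(J)$ equals $A^{-1}(\mathbf 0)$ [15, Theorem 3.9].

**Theorem 2.1.** [17, Theorem 5.1] *An operator $A\in\mathcal M(X)$ satisfies **R2** if and only if $A^{-1}(\mathbf 0)$ is nonempty and bounded.*

Let $\partial X$ be the boundary at infinity. For $\xi\in\partial X$, let $[y,\xi)$ be the ray from $y$ to $\xi$, and let $\gamma_\xi$ be the unit speed ray from $o$ to $\xi$. The Busemann function $b_\xi$, normalized by $b_\xi(o)=0$, is convex and 1-Lipschitz. If $X$ is proper, then $\overline X=X\cup\partial X$ is compact and metrizable. For each $x$, the function

$$h_q(x)=d(x,q)-d(o,q)\quad(q\in X),\qquad h_\xi(x)=b_\xi(x)\quad(\xi\in\partial X)$$

is continuous in the index, which ranges over $\overline X$ [8, Chapter II.8].

The Tits angle is $\angle(\xi,\eta)=\sup_y\angle_y(\xi,\eta)$. We use two facts from [13, Section 2.2].

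- **(B1)** The right derivative of $b_\xi$ at $y$ along $[y,\eta)$ is $-\cos\angle_y(\xi,\eta)$. By convexity, $\angle_y(\xi,\eta)<\pi/2$ if and only if $b_\xi(w)<b_\xi(y)$ for some $w\in[y,\eta)$.
- **(B2)** If $b_\xi\le0$ on $[o,\eta)$, then $\angle(\xi,\eta)\le\pi/2$.

## 3. Test sets

**Definition 3.1.** A set $W\subset\mathbb D(A)$ is a *test set* for $A$ if, for every $x\in\mathbb D(A)$ outside some bounded set, there is $y\in W$ with $\sup_{y^*\in Ay}\langle y^*,\overrightarrow{yx}\rangle>0$. Let $\tau(A)$ be the least cardinality of a finite test set. For $R>0$ put

$$\tau_R(X)=\sup\{\tau(A):A\in\mathcal M(X),\ \emptyset\ne A^{-1}(\mathbf 0)\subset B_R[o]\}.$$

Here and below, a least cardinality is $\infty$ if no finite set qualifies. An operator with a finite test set satisfies **R2**: take $\delta$ so large that $B_\delta[z]$ contains both the test set and the exceptional bounded set.

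The following operators will supply our lower bounds.

**Lemma 3.1.** *Let $T:X\to X$ be nonexpansive, and define*

$$A_Ty=\{y^*\in X^*:\langle y^*,\overrightarrow{yx}\rangle\le\langle\overrightarrow{(Ty)y},\overrightarrow{yx}\rangle\ \text{ for all }x\in X\}.$$

*Then $A_T\in\mathcal M(X)$, $\mathbb D(A_T)=X$ and $A_T^{-1}(\mathbf 0)=F(T)$. Moreover,*

$$2\sup_{y^*\in A_Ty}\langle y^*,\overrightarrow{yx}\rangle=d^2(x,Ty)-d^2(x,y)-d^2(y,Ty). \tag{3.1}$$

*Proof.* Since $[\overrightarrow{(Ty)y}]\in A_Ty$, the domain is $X$ and (3.1) holds. If $Ty=y$, then $\mathbf 0\in A_Ty$. Conversely, if $\mathbf 0\in A_Ty$, the choice $x=Ty$ gives $Ty=y$. For $x^*\in A_Tx$ and $y^*\in A_Ty$, two applications of (3.1) give

$$\langle x^*-y^*,\overrightarrow{yx}\rangle\ge d^2(x,y)-\langle\overrightarrow{(Tx)(Ty)},\overrightarrow{xy}\rangle\ge0.$$

Let $u\in X$, $\lambda>0$ and $t=\lambda/(1+\lambda)$. The contraction principle gives $y$ with $y=(1-t)u\oplus tTy$. For every $x$, the (CN) inequality reads

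$$d^2(y,x)\le(1-t)d^2(u,x)+t\,d^2(Ty,x)-t(1-t)d^2(u,Ty).$$

We also have $t(1-t)d^2(u,Ty)=(1-t)d^2(u,y)+t\,d^2(Ty,y)$. Substituting gives $(1-t)\langle\overrightarrow{yu},\overrightarrow{yx}\rangle\le t\langle\overrightarrow{(Ty)y},\overrightarrow{yx}\rangle$. Thus $[\frac1\lambda\overrightarrow{yu}]\in A_Ty$. □

We shall compare $\tau_R$ with three geometric numbers.

**Definition 3.2.**

(i) Let $q\in S_R(o)$. A point $x$ lies *behind* $q$ if $q$ is the point of $[o,q]$ nearest to $x$. Let $\sigma_R(X)$ be the least cardinality of a set $Q\subset S_R(o)$ such that the points lying behind no member of $Q$ form a bounded set.

(ii) Let $\kappa_r(X)$ be the least cardinality of a set $E\subset\partial X$ with the following property: for each $\xi\in\partial X$ there is $\eta\in E$ such that $\angle_y(\xi,\eta)<\pi/2$ for all $y\in B_r[o]$.

(iii) Let $N_X(t)$ be the least cardinality of a set $E\subset\partial X$ such that for each $\xi\in\partial X$ there is $\eta\in E$ with $d(\gamma_\xi(t),\gamma_\eta(t))\le1$.

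If $X$ is proper, then $N_X(t)$ is finite. If $X$ is geodesically complete, it is the least number of closed unit balls centred on $S_t(o)$ that cover $S_t(o)$.

**Remark 3.1.** If $x\ne q$ lies behind $q$, then $\angle_q(o,x)\ge\pi/2$. Hence $d^2(o,x)\ge R^2+d^2(q,x)$ for all $x$ behind $q$. For a unit speed ray $\gamma$ from $o$, put

$$\psi_q(t)=d^2(\gamma(t),q)-t^2-R^2=-2\langle\overrightarrow{o\gamma(t)},\overrightarrow{oq}\rangle.$$

This function is convex by (CN), and $\psi_q(0)=0$. Consequently,

$$\psi_q(t)\ge\frac t{t_0}\,\psi_q(t_0)\qquad(t\ge t_0>0). \tag{3.2}$$

If $\gamma(t)$ lies behind $q$, then $\psi_q(t)\le-2R^2$.

## 4. Existence of finite test sets

**Lemma 4.1.** *Let $X$ be proper, let $r>R$, and let $T:X\to X$ be nonexpansive with $\emptyset\ne F(T)\subset B_R[o]$. Then $\kappa_r(X)\le N_X(2r+2)<\infty$. Moreover, there are $k=\kappa_r(X)$ points $u_1,\dots,u_k$ such that every $x$ outside a bounded set satisfies $d(x,u_i)<d(x,Tu_i)$ for some $i$.*

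*Proof.* Put $t=2r+2$, and suppose that $d(\gamma_\xi(t),\gamma_\eta(t))\le1$. Given $y\in B_r[o]$, let $w\in[y,\eta)$ be at distance $t$ from $y$. The distance between asymptotic rays is nonincreasing, so $d(w,\gamma_\eta(t))\le r$. Therefore

$$b_\xi(w)\le-t+1+r<-r\le b_\xi(y).$$

By (B1), this proves the first assertion.

Let $\eta_1,\dots,\eta_k$ realize $\kappa_r(X)$. If $k=0$, then $X$ is bounded and there is nothing to prove. Put $\rho=r-R$ and $K=\{x:d(x,F(T))\le\rho\}$. This set is compact, convex, $T$-invariant and contained in $B_r[o]$. By compactness, there is $\varepsilon>0$ such that

$$d(x,Tx)>2\varepsilon\quad\text{whenever }d(x,F(T))=\rho. \tag{4.1}$$

Let $G_i$ move each point $x$ by the distance $\varepsilon$ along $[x,\eta_i)$. This map is nonexpansive. Hence $P_KG_iT$ is a nonexpansive self-map of the compact convex set $K$, and it has a fixed point $u_i$.

Since $Tu_i\in K$, we have $d(u_i,G_iTu_i)\le\varepsilon$, and so $d(u_i,Tu_i)\le2\varepsilon$. If $G_iTu_i$ were outside $K$, its projection $u_i$ would satisfy $d(u_i,F(T))=\rho$, contrary to (4.1). Thus $u_i=G_iTu_i$. In other words, $[Tu_i,u_i]$ is a nontrivial segment in $K$ directed towards $\eta_i$.

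By (B1) and the choice of the $\eta_i$, each $\xi\in\partial X$ satisfies $b_\xi(u_i)<b_\xi(Tu_i)$ for some $i$. Suppose that an unbounded sequence $(x_j)$ satisfied $d(x_j,u_i)\ge d(x_j,Tu_i)$ for all $i$ and $j$. A subsequence would converge to some $\xi\in\partial X$, giving $b_\xi(u_i)\ge b_\xi(Tu_i)$ for all $i$. This is a contradiction. □

**Theorem 4.1.** *Let $R>0$.*

(i) *If $X$ is proper and $r>R$, then $\tau_R(X)\le\kappa_r(X)$.*

(ii) *Let $Y\subset X$ be closed and convex with $o\in Y$. Put $Z=Y\cap B_R[o]$ and $T=P_ZP_Y$. Then $\tau_R(X)\ge\tau(A_T)\ge\sigma_R(Y)$.*

*Proof.* (i) Apply Lemma 4.1 to the resolvent $J$ of $A$, and put $y_i=Ju_i$. Since $[\overrightarrow{y_iu_i}]\in Ay_i$, (2.1) shows that $\{y_1,\dots,y_k\}$ is a test set.

(ii) The map $T$ is nonexpansive and $F(T)=Z$, so Lemma 3.1 gives the first inequality. Let $W$ be a finite test set for $A_T$. By (3.1), each $x\in Y$ outside a bounded set admits $y\in W$ with

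$$d(x,P_Yy)\le d(x,y)<d(x,Ty).$$

In particular $P_Yy\notin Z$. So $q=Ty$ is the point of $[o,P_Yy]$ at distance $R$ from $o$. The convex function $d(x,\cdot)$ is smaller at $P_Yy$ than at $q$. Its minimum over $[o,q]$ is therefore attained at $q$, which means that $x$ lies behind $q$. There are at most $|W|$ such points $q$. □

**Theorem 4.2.** *If $X$ is proper, an operator $A\in\mathcal M(X)$ satisfies **R2** if and only if it has a finite test set. If $X$ is geodesically complete and not proper, some $A\in\mathcal M(X)$ satisfies **R2** and has no finite test set.*

*Proof.* The first assertion follows from Theorem 2.1, Lemma 4.1 and Theorem 4.1(i).

For the second, take a bounded sequence $(x_j)$ with no convergent subsequence. After passing to a subsequence, it $\Delta$-converges to a point, which we take as $o$. By [2, Theorem 2.6],

$$\limsup_j\langle\overrightarrow{ox_j},\overrightarrow{oq}\rangle\le0\quad\text{for every }q\in X.$$

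We may assume that the numbers $t_j=d(o,x_j)$ are bounded away from $0$. Extend $[o,x_j]$ to a ray $\gamma_j$.

Fix $t\ge\sup_jt_j$ and a finite set $Q\subset S_1(o)$. By (3.2), the functions $\psi_q$ of the rays $\gamma_j$ satisfy $\liminf_j\psi_q(t)\ge0$ for each $q\in Q$. Thus, for large $j$, the point $\gamma_j(t)$ lies behind no member of $Q$. As $t$ is arbitrarily large, $\sigma_1(X)=\infty$. Now apply Theorem 4.1(ii) with $Y=X$. The resulting operator satisfies **R2** by Theorem 2.1. □

## 5. Growth of the number of test points

The next lemma says that, in the absence of a Euclidean factor, a step of bounded length can increase any weighted average of distances by a fixed amount.

**Lemma 5.1.** *Let $Y$ be a proper, geodesically complete, cocompact Hadamard space that is not isometric to a product $Y'\times\mathbb R$. There is $L\ge1$ such that, for every $x\in Y$ and every finitely supported probability measure $m$ on $Y$, some $x'\in B_L[x]$ satisfies*

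$$\int\big(d(x',q)-d(x,q)\big)\,dm(q)\ge1.$$

*Proof.* Suppose that $L=j$ fails at $(x_j,m_j)$ for every $j\in\mathbb N$. By cocompactness, we may assume that all $x_j$ lie in one ball $B_D[o]$. Then

$$\int h_q(x)\,dm_j(q)\le1+D\qquad(x\in B_{j-D}[o]).$$

Let $m$ be a weak limit of a subsequence of $(m_j)$ on $\overline Y$. The convex function $f(x)=\int h_q(x)\,dm(q)$ is bounded above. It is therefore constant on each line, and hence constant on $Y$.

If $z$ is the midpoint of $x$ and $x'$, the function $q\mapsto h_q(x)+h_q(x')-2h_q(z)$ is continuous and nonnegative, and its integral is zero. It vanishes on the support of $m$. Consequently $h_q$ is affine on all geodesics for every $q$ in that support. This is impossible for $q\in Y$, as a line through $q$ shows. So some Busemann function $b=b_\eta$ is affine.

Extend each ray towards $\eta$ to a line $\gamma$, parametrized so that $b(\gamma(t))=-t$. These lines cover $Y$. For two of them, $d(\gamma(t),\gamma'(t))$ is bounded for $t\ge0$. For $t<0$, the set $\{b\ge-t\}$ is closed and convex. Since $b$ is 1-Lipschitz, $\gamma(t)$ and $\gamma'(t)$ are the projections of $\gamma(0)$ and $\gamma'(0)$ onto it. Thus $d(\gamma(t),\gamma'(t))\le d(\gamma(0),\gamma'(0))$.

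Hence $Y$ is a union of parallel lines. By [8, Theorem II.2.14], it splits as $Y'\times\mathbb R$, a contradiction. □

**Theorem 5.1.** *Let $X$ be a proper, geodesically complete, cocompact Hadamard space. Exactly one of the following holds.*

(i) *$X$ is isometric to some $\mathbb R^n$, and $\tau_R(X)=n+1$ for all $R>0$.*

(ii) *There are $a,b>0$ such that $e^{aR}\le\tau_R(X)\le e^{bR}$ for all sufficiently large $R$.*

*Proof.* Let $X=\mathbb R^n$ and $o=0$. The directions of the vertices of a regular simplex centred at $0$ show that $\kappa_r(X)\le n+1$. Given at most $n$ points $q$, there is a unit vector $v$ with $v\cdot q\le0$ for all of them. No point $tv$ with $t\ge0$ lies behind any of these points. Thus $\sigma_R(X)\ge n+1$, and Theorem 4.1 gives (i).

Now suppose that $X$ is not Euclidean. By properness and cocompactness, there is $M$ such that every unit ball is covered by $M$ balls of radius $1/2$. By induction, a ball of radius $(j+1)/2$ is covered by $M^j$ such balls. Hence $N_X(t)\le M^{\lceil2t\rceil}$. Lemma 4.1 and Theorem 4.1(i) give the upper bound in (ii).

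By [8, Theorem II.6.15], $X=Y\times H$, where $H$ is the Hilbert space of Clifford translations, and every isometry preserves this splitting. Here $H$ is finite dimensional, so $Y$ is not a point. The factor $Y$ is proper, geodesically complete and cocompact, and it has no factor $\mathbb R$. Identify it with its copy through $o$. By Theorem 4.1(ii), it suffices to bound $\sigma_R(Y)$ from below.

Take $L$ from Lemma 5.1. Put $\alpha=1/(2L^2)$, let $R\ge1/\alpha$, and put $j=\lfloor\alpha R\rfloor$. Let $Q$ be a nonempty subset of the sphere $S_R(o)$ of $Y$ with $|Q|\le e^{\alpha j/4}$. We construct a ray whose distant points lie behind no member of $Q$.

Define

$$\Phi(x)=\sum_{q\in Q}e^{-\alpha(d(x,q)-R)}\qquad(x\in Y),$$

so that $\Phi(o)=|Q|$. Given $x$, apply Lemma 5.1 to the weights $m(q)=e^{-\alpha(d(x,q)-R)}/\Phi(x)$, obtaining $x'$. The numbers $\Delta_q=d(x',q)-d(x,q)$ satisfy $|\Delta_q|\le L$ and $\sum_qm(q)\Delta_q\ge1$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,

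$$\frac{\Phi(x')}{\Phi(x)}=\sum_qm(q)e^{-\alpha\Delta_q}\le1-\alpha+\alpha^2L^2=1-\frac\alpha2.$$

Starting from $o$ and taking $j$ such steps, we reach a point $z$ with

$$d(o,z)\le jL,\qquad\Phi(z)\le|Q|e^{-\alpha j/2}\le e^{-\alpha j/4}.$$

It follows that $d(z,q)\ge R+j/4$ for every $q\in Q$. In particular $z\ne o$. Since $R\ge j/\alpha$,

$$d^2(z,q)-R^2\ge\frac{Rj}2\ge j^2L^2\ge d^2(o,z).$$

Extend $[o,z]$ to a ray $\gamma$ in $Y$, and put $t_0=d(o,z)$. The last display says that $\psi_q(t_0)\ge0$ for all $q\in Q$. By Remark 3.1, no point $\gamma(t)$ with $t\ge t_0$ lies behind a member of $Q$. Therefore

$$\sigma_R(Y)>e^{\alpha\lfloor\alpha R\rfloor/4}\ge e^{\alpha^2R/8}.\qquad\square$$

**Remark 5.1.** Theorem 5.1 applies to symmetric spaces of noncompact type of any rank, to universal covers of closed nonpositively curved manifolds, and to locally finite regular trees. In the non-Euclidean case, **R2** cannot be reduced to subexponentially many test points, even when the points are chosen with full knowledge of the operator.

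For products of negatively curved spaces, the largest factor determines the growth.

**Theorem 5.2.** *Let $X=\mathbb R^m\times X_1\times\dots\times X_l$, where $m\ge0$, $l\ge1$ and each $X_i$ is a proper, geodesically complete CAT($-1$) space. Then, for every $R>0$,*

$$\max_iN_{X_i}(R)\le\tau_R(X)\le m+1+\sum_iN_{X_i}(R+3).$$

*Proof.* Let $Y$ be one of the $X_i$. We first show that $\sigma_R(Y)\ge N_Y(R)$. Let $Q$ be a finite set as in Definition 3.2(i), and let $\gamma$ be a ray from $o$. For some $t>R$, the point $x=\gamma(t)$ lies behind some $q\in Q$. The comparison triangle of $o,q,x$ in $\mathbb H^2$ has angle at least $\pi/2$ at $q$, so $\cosh t\ge\cosh R\cosh d(q,x)$. Let $\theta$ be its angle at $o$. Substituting

$$\cosh d(q,x)=\cosh R\cosh t-\sinh R\sinh t\cos\theta$$

gives $\cos\theta\ge\tanh R$. The CAT($-1$) inequality now yields

$$\cosh d(\gamma(R),q)\le1+\sinh^2R\,(1-\tanh R)\le\tfrac32<\cosh1.$$

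Thus the unit balls about $Q$ cover $S_R(o)$. The lower bound follows from Theorem 4.1(ii).

Put $r=R+\frac12$ and $t=R+3$. We next show that $\kappa_r(Y)\le N_Y(t)$. Suppose that $d(\gamma_\xi(t),\gamma_\eta(t))\le1$, and let $y\in B_r[o]$. In a CAT($-1$) space, each side of a triangle lies within distance $\log(1+\sqrt2)<1$ of the union of the other two. Apply this to $o,y,\gamma_\eta(s)$ and let $s\to\infty$. Since $\gamma_\eta(t)$ is at distance more than $1$ from $[o,y]$, it is within distance $1$ of some $w\in[y,\eta)$. Hence

$$b_\xi(w)\le-t+2<-r\le b_\xi(y),$$

and (B1) gives the claim.

Finally, $\kappa_r(Y\times Y')\le\kappa_r(Y)+\kappa_r(Y')$ for any two Hadamard spaces. Indeed, a Busemann function of the product has the form $s\,b_\xi(y)+s'b_{\xi'}(y')$, where $s,s'\ge0$ and $s^2+s'^2=1$. Suppose that $s>0$, and choose $\eta\in\partial Y$ for $\xi$ as in Definition 3.2(ii). Rays towards $\eta$ in the product keep $y'$ fixed. So the Busemann function has negative derivative in their direction throughout $B_r[o]$. The case $s'>0$ is symmetric. Since $\kappa_r(\mathbb R^m)\le m+1$, Theorem 4.1(i) completes the proof. □

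**Example 5.1.** For real hyperbolic space with $n\ge2$, the number $N_{\mathbb H^n}(R)$ is comparable to $e^{(n-1)R}$. Hence, for $X=\mathbb H^{n_1}\times\dots\times\mathbb H^{n_l}$ with all $n_i\ge2$,

$$\tau_R(X)\asymp e^{(\max_in_i-1)R}\qquad(R\ge1),$$

with constants depending only on $X$. The volume entropy of $X$ is $(\sum_i(n_i-1)^2)^{1/2}$, which is strictly larger than this exponent when $l\ge2$.

A similar gap occurs in an irreducible geometry, up to the Euclidean factor given by the determinant. Let $\mathcal P_n$ be the space of real positive definite $n\times n$ matrices, with the metric $\langle U,V\rangle_y=\operatorname{tr}(y^{-1}Uy^{-1}V)$ and base point $I$. The maps $y\mapsto gyg^{\mathsf T}$, for invertible $g$, and $y\mapsto y^{-1}$ are isometries. Also $d(I,y)=\|\log y\|_F$, where $\|\cdot\|_F$ is the Frobenius norm [8, Chapter II.10].

**Theorem 5.3.** *For each $n\ge3$ there are $c_n,C_n>0$ such that, for all $R\ge1$,*

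$$c_n\exp\Big(\frac{(n-2)R}{2\sqrt2}\Big)\le\tau_R(\mathcal P_n)\le C_n\exp\Big(\frac{(n-1)R}{\sqrt2}\Big).$$

*Proof.* Let $Y$ be the orbit of $I$ under $SO_0(n-1,1)$. It consists of the matrices $\exp(2tE_v)$, where $E_v=ve_n^{\mathsf T}+e_nv^{\mathsf T}$ and $v\perp e_n$ is a unit vector. So it is totally geodesic. The element $\exp(tE_v)$ moves the base point of the hyperboloid by $t$, and it moves $I$ by $\|2tE_v\|_F=2\sqrt2\,t$ for $t\ge0$. Thus $Y$ is $\mathbb H^{n-1}$ with distances multiplied by $2\sqrt2$. By Theorem 4.1(ii) and the proof of Theorem 5.2,

$$\tau_R(\mathcal P_n)\ge\sigma_R(Y)\ge N_{\mathbb H^{n-1}}\big(R/(2\sqrt2)\big).$$

This is the lower bound.

For the upper bound put $r=R+1$. Choose a $\frac14e^{-r/\sqrt2}$-net $\mathcal N$ in the unit sphere of $\mathbb R^n$ with $O_n(e^{(n-1)r/\sqrt2})$ elements. We show that the endpoints of the rays $\exp(\pm t\,pp^{\mathsf T})$, $p\in\mathcal N$, satisfy Definition 3.2(ii).

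Let $\xi$ be the endpoint of $\exp(tVDV^{\mathsf T})$. Here $V$ is orthogonal with columns $v_i$, and $D=\operatorname{diag}(\theta_1,\dots,\theta_n)$ with $\theta_1\ge\dots\ge\theta_n$ and $\sum\theta_i^2=1$. Inversion fixes $I$ and changes the sign of the direction. We may therefore assume that $\theta_1\ge|\theta_i|$ for all $i$. Choose $p\in\mathcal N$ with $|p-v_1|\le\frac14e^{-r/\sqrt2}$, and let $\eta$ be the endpoint of $\exp(t\,pp^{\mathsf T})$.

Given $y\in B_r[I]$, put $g=y^{-1/2}$. The action of $g$ takes $y$ to $I$. Write $gV=UB$, where $U$ is orthogonal with columns $u_i$ and $B$ is upper triangular with positive diagonal. The matrix $e^{-tD/2}Be^{tD/2}$ and its inverse stay bounded for $t\ge0$. Hence $UBe^{tD}B^{\mathsf T}U^{\mathsf T}$ stays at bounded distance from $Ue^{tD}U^{\mathsf T}$. So the direction of $g\xi$ at $I$ is $\sum_i\theta_iu_iu_i^{\mathsf T}$, where $u_1=gv_1/|gv_1|$. In the same way, the direction of $g\eta$ is $ww^{\mathsf T}$, where $w=gp/|gp|$.

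The eigenvalues of $\log y$ differ by at most $\sqrt2\,r$. Therefore $\|g\|\|g^{-1}\|\le e^{r/\sqrt2}$ in the operator norm, and

$$|w-u_1|\le2\|g\|\|g^{-1}\|\,|p-v_1|\le\tfrac12.$$

Thus $w\cdot u_1\ge7/8$, and

$$\cos\angle_y(\xi,\eta)=\sum_i\theta_i(w\cdot u_i)^2\ge\theta_1\big(2(w\cdot u_1)^2-1\big)>0.$$

It follows that $\kappa_r(\mathcal P_n)\le2|\mathcal N|$, and Theorem 4.1(i) applies. □

**Remark 5.2.** The volume entropy of $\mathcal P_n$ is $\sqrt{n(n^2-1)/12}$. It exceeds the upper exponent in Theorem 5.3 for $n\ge4$, and the ratio tends to infinity with $n$. The two exponents in Theorem 5.3 differ by a factor tending to $2$. We have not determined the exact exponent.

## 6. Bounds independent of the radius

Without cocompactness, a non-Euclidean space may need only boundedly many test points. Put $\tau(X)=\sup_R\tau_R(X)$. Let $\nu(X)$ be the least number of open balls of radius $\pi/2$ in $(\partial X,\angle)$ that cover $\partial X$. Define $\bar\nu(X)$ in the same way with closed balls.

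**Theorem 6.1.** *Let $X$ be a proper unbounded Hadamard space. Then*

$$\bar\nu(X)\le\tau(X)\le\nu(X).$$

*If $X$ contains no isometric copy of a Euclidean quadrant, then $\tau(X)=\bar\nu(X)$. If $X$ is the Euclidean cone over a compact CAT(1) space, then $\tau(X)=\nu(X)$.*

*Proof.* Since $\angle_y\le\angle$, we have $\kappa_r(X)\le\nu(X)$ for all $r$. Theorem 4.1(i) gives the upper bound.

Suppose that $\tau(X)=k<\infty$. By Theorem 4.1(ii), for each $R\in\mathbb N$ there are $q_1^R,\dots,q_k^R\in S_R(o)$ satisfying Definition 3.2(i), with repetitions allowed. Along a subsequence, $q_i^R\to\eta_i\in\partial X$ for each $i$.

Fix $\xi\in\partial X$. For each $R$ there is $i$ such that $\gamma_\xi(t)$ lies behind $q_i^R$ for arbitrarily large $t$. Then $b_\xi(q_i^R)\le0$, and so $b_\xi\le0$ on $[o,q_i^R]$. Some index $i$ occurs infinitely often along the subsequence. For that index, $b_\xi\le0$ on $[o,\eta_i)$, and (B2) gives $\angle(\xi,\eta_i)\le\pi/2$. Hence $\bar\nu(X)\le k$.

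If $\angle_y(\xi,\eta)=\angle(\xi,\eta)=\pi/2$, the two rays from $y$ span a flat quadrant [8, Corollary II.9.9]. In the absence of such quadrants, $\angle(\xi,\eta)\le\pi/2$ therefore implies $\angle_y(\xi,\eta)<\pi/2$ for all $y$. So $\kappa_r(X)\le\bar\nu(X)$ for all $r$.

Finally, let $X$ be a cone. The number $\tau(X)$ does not depend on the base point, so let $o$ be the apex. Angles at $o$ are then Tits angles. If $Q\subset S_1(o)$ is finite and $|Q|<\nu(X)$, some ray $\gamma$ from $o$ makes an angle of at least $\pi/2$ with every $[o,q]$, $q\in Q$. Then $\psi_q\ge0$ along $\gamma$ for all $q\in Q$. By Remark 3.1, $\sigma_1(X)\ge\nu(X)$. □

**Example 6.1.** Let $M$ be a Hadamard surface with negative Gaussian curvature and finite total curvature $-\omega$. Its Tits boundary is a circle of length $2\pi+\omega$ (see [19]). Thus $\tau(M)=2+\lceil\omega/\pi\rceil$. A flat cone of total angle $2\pi+\omega$ has the same Tits boundary, but needs $3+\lfloor\omega/\pi\rfloor$ test points. The two numbers differ when $\omega$ is a multiple of $\pi$. So the Tits boundary alone does not determine $\tau$, and neither bound in Theorem 6.1 can be improved in terms of it.

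## 7. Application to convex minimization

Let $M$ be a finite dimensional Hadamard manifold. For a vector field $V$, possibly set-valued, define test sets by the Riemannian inequality

$$\sup_{v\in V(y)}\langle v,\exp_y^{-1}x\rangle>0.$$

Let $\tau_R^{\rm vf}(M)$ be the corresponding worst-case number for maximal monotone vector fields with domain $M$ and a nonempty zero set in $B_R[o]$. Let $\tau_R^\nabla(M)$ be the same number for gradients of $C^1$ convex functions.

**Corollary 7.1.** *Let $r>R>0$, and let $Y\subset M$ be a complete, connected, totally geodesic submanifold through $o$. Then*

$$\sigma_R(Y)\le\tau_R^\nabla(M)\le\tau_R^{\rm vf}(M)\le\kappa_r(M).$$

*Consequently, when $X$ is a Hadamard manifold, Theorems 5.1, 5.2, 5.3 and 6.1 also hold for $\tau_R^\nabla$ and $\tau_R^{\rm vf}$.*

*Proof.* The gradient of a $C^1$ convex function is continuous and monotone, hence maximal monotone. This gives the middle inequality.

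A maximal monotone field $V$ with domain $M$ has an everywhere defined nonexpansive resolvent $J$, such that $\exp_{Ju}^{-1}u\in V(Ju)$ and $F(J)$ is the zero set of $V$ [16]. Moreover, $d(x,u)<d(x,y)$ implies $\langle\exp_y^{-1}u,\exp_y^{-1}x\rangle>0$, by convexity of $d(x,\cdot)$. Lemma 4.1 therefore gives the last inequality.

For the first inequality, let $Z=Y\cap B_R[o]$ and $f=\frac12d^2(\cdot,Z)$. This function is convex and $C^1$, with $\nabla f(y)=-\exp_y^{-1}q$, where $q=P_Zy$. Suppose that $x\in Y$ and $\langle\nabla f(y),\exp_y^{-1}x\rangle>0$. Then $\angle_y(q,x)>\pi/2$, and so $\angle_q(y,x)<\pi/2$.

Let $v$ be the component of $\exp_q^{-1}y$ tangent to $Y$. We have

$$\langle v,\exp_q^{-1}x\rangle>0,\qquad\langle v,\exp_q^{-1}z\rangle\le0\quad(z\in Z).$$

Thus $v$ is a nonzero outward normal to the ball $Z$ of $Y$. It follows that $q\in S_R(o)$ and that $v$ is a positive multiple of $-\exp_q^{-1}o$. Hence $\angle_q(o,x)>\pi/2$, and $x$ lies behind $q$. Every test set for $\nabla f$ therefore has at least $\sigma_R(Y)$ points.

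The four theorems were proved by estimating $\kappa_r(X)$ and $\sigma_R(Y)$, where $Y$ was $X$, a factor of $X$, or the hyperbolic subspace of $\mathcal P_n$. This proves the last assertion. □

**Remark 7.1.** The lower bounds do not extend to the $X^*$-valued subdifferential $\partial f$ used in [17, Section 6], which can contain many elements besides those coming from the resolvents. In fact, two test points suffice for it in $\mathbb H^n$.

To see this, choose two open half-spaces $\{d(\cdot,u_i)<d(\cdot,w_i)\}$, $i=1,2$, whose open caps at infinity cover $\partial\mathbb H^n$. The functions $g_i=\frac12(d^2(w_i,\cdot)-d^2(u_i,\cdot))$ are Lipschitz, and $\max(g_1,g_2)$ tends to infinity at infinity. A proper, lower semicontinuous, convex function $f$ on $\mathbb H^n$ with a nonempty bounded set of minimizers grows at least linearly. So, for small $t>0$, the function $f-tg_i$ has a minimizer $y_i$. Then $[t\overrightarrow{w_iu_i}]\in\partial f(y_i)$, and its pairing with $\overrightarrow{y_ix}$ is $t(g_i(x)-g_i(y_i))$. Hence $\{y_1,y_2\}$ is a test set.

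Our lower bounds thus concern the class $\mathcal M(X)$ of [17] and the classes in Corollaries 7.1 and 8.1. We do not claim them for operators that are maximal among $X^*$-valued monotone operators.

## 8. Application to fixed point theory

Corollary 7.2 of [17] applies **R2** to the operator $y\mapsto[\overrightarrow{(Ty)y}]$, assuming that it satisfies the range condition. By (3.1), this operator has the same test sets as $A_T$, so we need no such assumption.

**Corollary 8.1.** *Let $X$ be a proper Hadamard space and let $T:X\to X$ be nonexpansive. Then $F(T)$ is nonempty and bounded if and only if there are finitely many points $y_1,\dots,y_k$ for which the set*

$$\{x\in X:\ d^2(x,Ty_i)\le d^2(x,y_i)+d^2(y_i,Ty_i)\ \text{ for }i=1,\dots,k\}$$

*is bounded. The supremum of the least such $k$, over all nonexpansive $T$ with $\emptyset\ne F(T)\subset B_R[o]$, satisfies the bounds for $\tau_R(X)$ in Theorems 5.1, 5.2 and 5.3, under the respective hypotheses of those theorems.*

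*Proof.* By (3.1), the displayed set is bounded exactly when $\{y_1,\dots,y_k\}$ is a test set for $A_T$. The equivalence follows from Lemma 3.1 and Theorems 2.1 and 4.2. The upper bounds hold because $A_T\in\mathcal M(X)$. The lower bounds hold because they were obtained from Theorem 4.1(ii), whose operators have the form $A_T$. □

## References

[1] S. Adams, W. Ballmann, *Amenable isometry groups of Hadamard spaces*, Math. Ann., **312**(1998), 183-195.

[2] B. Ahmadi Kakavandi, *Weak topologies in complete CAT(0) metric spaces*, Proc. Amer. Math. Soc., **141**(2013), 1029-1039.

[3] B. Ahmadi Kakavandi, M. Amini, *Duality and subdifferential for convex functions on complete CAT(0) metric spaces*, Nonlinear Anal., **73**(2010), 3450-3455.

[4] Q.H. Ansari, F. Babu, *Existence and boundedness of solutions to inclusion problems for maximal monotone vector fields in Hadamard manifolds*, Optim. Lett., **14**(2020), 711-727.

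[5] S. Arora, E. Hazan, S. Kale, *The multiplicative weights update method: a meta-algorithm and applications*, Theory Comput., **8**(2012), 121-164.

[6] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.

[7] I.D. Berg, I.G. Nikolaev, *Quasilinearization and curvature of Aleksandrov spaces*, Geom. Dedicata, **133**(2008), 195-218.

[8] M. Bridson, A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, 1999.

[9] C. Criscitiello, N. Boumal, *Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles*, Proceedings of the 35th Conference on Learning Theory, 2022.

[10] A. Daniilidis, N. Hadjisavvas, *Coercivity conditions and variational inequalities*, Math. Program., **86**(1999), 433-438.

[11] L. Hamilton, A. Moitra, *A no-go theorem for robust acceleration in the hyperbolic plane*, Advances in Neural Information Processing Systems, **34**(2021).

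[12] H. Hirai, *Convex analysis on Hadamard spaces and scaling problems*, arXiv:2203.03193.

[13] M. Kapovich, B. Leeb, J. Millson, *Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity*, J. Differential Geom., **81**(2009), 297-354; arXiv:math/0311486.

[14] S. Karamardian, *Generalized complementarity problem*, J. Optim. Theory Appl., **8**(1971), 161-168.

[15] H. Khatibzadeh, S. Ranjbar, *Monotone operators and the proximal point algorithm in complete CAT(0) metric spaces*, J. Aust. Math. Soc., **103**(2017), 70-90.

[16] C. Li, G. López, V. Martín-Márquez, J.-H. Wang, *Resolvents of set-valued monotone vector fields in Hadamard manifolds*, Set-Valued Var. Anal., **19**(2011), 361-383.

[17] S. Ranjbar, *Nonemptiness and boundedness of the set of zeros of a monotone operator in Hadamard spaces*, Fixed Point Theory, **25**(2024), 339-352.

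[18] R.T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J., **16**(1969), 397-407.

[19] K. Shiohama, T. Shioya, M. Tanaka, *The Geometry of Total Curvature on Complete Open Surfaces*, Cambridge University Press, Cambridge, 2003.

[20] Y. Zhang, Y. He, Y. Jiang, *Existence and boundedness of solutions to maximal monotone inclusion problem*, Optim. Lett., **11**(2017), 1565-1570.
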